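\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\scshape \mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape \mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape \mdseries Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\bf Nearly Sharp Bounds for Toeplitz-Structured Compressed Sensing of Piecewise Constant Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\ Piecewise constant signals are one of the proposed applications of Toeplitz and symmetric Toeplitz measurement matrices.
In this paper we determine, up to logarithmic factors, what this application costs when the measurements are noisy.
Suppose that a real $k\times n$ Toeplitz matrix (consecutive rows, columns of norm at most one) lets us recover every signal with $m\ge12$ pieces, with an error bounded by a constant times the norm of the noise.
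We prove that $k=\Omega(\sqrt{nm^3})$ if $m\le n^{1/3-\epsilon}$, and that $k\ge(1-o(1))n$ if $m\ge n^{1/3+\epsilon}$, for every generating sequence and every decoder.
Gaussian matrices need only $O(m\ln(en/m))$ rows.
Conversely, we construct a random symmetric Toeplitz matrix, with a fast decoder, for which $O(\sqrt{nm^3}\ln^4n)$ rows suffice.
We also show that no Toeplitz matrix with at most $(1-\epsilon)n$ rows has the restricted isometry property in the Haar basis, once the order exceeds a constant depending only on $\epsilon$ and the isometry constant.

\section{Introduction}

Compressed sensing recovers a structured signal $x\in\RR^n$ from $y=Ax+e$, where $A$ is a $k\times n$ matrix with $k<n$ and $e$ is noise.
A vector is {\it $s$-sparse} if it has at most $s$ nonzero entries.
The matrix $A$ has the {\it restricted isometry property} (RIP) of order $s$ with constant $\delta\in(0,1)$ if
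$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\eqno(1.1)$$
for all $s$-sparse $x$.
Gaussian matrices have this property when $k\ge C_\delta\, s\ln(en/s)$ \cite{bar}.

When the measurements are consecutive samples of a convolution, $A$ is a Toeplitz matrix: $A_{ij}=a(i-j)$ for $1\le i\le k$, $1\le j\le n$.
We call it {\it symmetric Toeplitz} if $a(-t)=a(t)$.
Bajwa et al.\ \cite{baj} obtained the RIP for random Toeplitz matrices with $O(s^3\ln(n/s))$ rows.
Huang, Fan and Zhu \cite{hfz} gave the same bound for symmetric Toeplitz matrices, which use fewer independent entries.
Krahmer, Mendelson and Rauhut \cite{kmr} showed that $O(s\ln^2s\ln^2n)$ rows of a random circulant matrix suffice.
So for sparse signals the Toeplitz structure costs at most logarithmic factors.

Both \cite{baj} and \cite[Section 3.2]{hfz} go on to signals that are piecewise constant (PWC) or sparse in the Haar basis.
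Let $L$ be the $n\times n$ summation matrix, $(L\theta)_j=\theta_1+\cdots+\theta_j$, and let $D=L^{-1}$ be the differencing matrix.
The {\it $m$-piece} signals form the set
$$\PP_m=\{L\theta:\ \theta\in\RR^n\mbox{ is $m$-sparse}\}.$$
These papers measure $x=L\theta$ by the cascade $AD$, where $A$ has the RIP of order $3m$ with $\delta<1/3$.
Since $ADx=A\theta$, recovery is exact in the absence of noise.

To discuss noise, let $\alpha_m(A)$ and $\beta_m(A)$ be the minimum and the maximum of $\|Ax\|_2$ over unit vectors $x\in\PP_m$.
Put $\kappa_m(A)=\beta_m(A)/\alpha_m(A)$, with $\kappa_m(A)=\infty$ if $\alpha_m(A)=0$.
We call $A$ {\it normalized} if its columns have norm at most $1$.
A decoder, which may know the noise level $\eta$, has {\it noise gain} $\Gamma$ on $\PP_m$ if its output $x^*$ satisfies
$$\|x^*-x\|_2\le\Gamma\eta\quad\mbox{whenever } x\in\PP_m,\ \eta>0,\ \|e\|_2\le\eta.\eqno(1.2)$$
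If $\|Ax\|_2\le\eta$, then both $x$ and $-x$ can produce $y=0$.
Hence every decoder has $\Gamma\ge1/\alpha_m(A)$.
For the cascade and $m\le n/2$, the choice $\theta=(1,\ldots,1,0,\ldots,0)$ with $m$ ones gives $\alpha_m(AD)\le2/\sqrt{nm}$.
Its noise gain is therefore at least $\sqrt{nm}/2$, however many rows are used.
In contrast, $\PP_{2m}$ is a union of $\binom n{2m}$ subspaces, so a Gaussian matrix with $O(m\ln(en/m))$ rows gives bounded noise gain, by the argument of \cite{bar}.

We ask how far the cascade can be improved by another generating sequence or another decoder.
For $m\ge12$ and $Cm\ln^4n\le k\le n/2$, we show that, up to logarithmic factors,
$$\min\Gamma\ \approx\ 1+\frac{\sqrt{nm^3}}{k},\qquad \min\kappa_m(A)\ \approx\ m\sqrt{\frac nk}.\eqno(1.3)$$
The minima are over all normalized $k\times n$ Toeplitz matrices, and the first is also over all decoders.
The lower bounds are in Theorem 2.3.
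The upper bounds are in Theorem 2.6 and are attained by symmetric Toeplitz matrices.
Thus bounded noise gain takes about $\min\{n,\sqrt{nm^3}\}$ rows, and compression ceases at about $n^{1/3}$ pieces (Corollary 2.7).

Several earlier results are close to this question.
Sanandaji, Vincent and Wakin \cite{svw} found that Gaussian Toeplitz matrices concentrate poorly on frequency-sparse signals.
Li, Gan and Ling \cite{lgl} observed that deterministic subsampling of a convolution performs badly on such signals.
Romberg \cite{rom} showed that a random convolution sampled at {\it random} places works in any fixed orthonormal basis, so the position of the rows matters.
Cai and Xu \cite{cx} showed that total variation minimization needs about $\sqrt{nm}$ Gaussian measurements to recover all $m$-piece signals, which is a limitation of that decoder.
We know of no earlier lower bound for PWC signals that holds for all Toeplitz matrices and all decoders and exceeds the Gaussian order.

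All measurement matrices below are real.
The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line.
We write $\one_I$ for the indicator vector of $I$.

\section{Main Result}

The lower bound has two steps.
We first find a slowly varying signal that $A$ nearly annihilates, using the low displacement rank of Toeplitz matrices \cite{kkm}.
We then replace this signal by a staircase with $m$ steps, without changing the local averages of the measurements.
For the upper bound we repeat one pulse with random signs, which splits the matrix into many small sparse recovery problems.

We call a matrix {\it $r$-Toeplitz} if it is a vertical stack of at most $r$ Toeplitz blocks, each with $n$ columns.
For $1\le M<n/2$, let $E_M\subset\RR^n$ be spanned by the sequences $\cos(2\pi lj/n)$ and $\sin(2\pi lj/n)$ with $0\le l\le M$.
This space has dimension $2M+1$.

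\begin{lemma}
Let $A$ be a $k\times n$ $r$-Toeplitz matrix with $k<n$, and put $\lambda=\sqrt{k/n}$.
Let $p,M$ be positive integers with $2rp/(1-\lambda)\le M\le n/12$.
Then some unit vector $f\in E_M$ satisfies
$$\|Af\|_2\le(k/n)^{p/4}\max\{\|Ag\|_2:\ g\in E_M,\ \|g\|_2=1\}.\eqno(2.1)$$
Moreover, every $g\in E_M$ satisfies
$$\|Dg\|_1\le9M\|g\|_2/\sqrt n.\eqno(2.2)$$
\end{lemma}

{\it Proof.}
Let $\nabla$ be the cyclic difference on $\RR^n$, that is, $(\nabla g)_j=g_j-g_{j-1}$ with $g_0=g_n$.
Let $\nabla_0$ act on $\RR^k$ by the cyclic difference within each block of rows.
A cyclic difference multiplies the Fourier coefficient at frequency $\xi\in(-1/2,1/2]$ by a number of modulus $2|\sin\pi\xi|$.
In particular, $\nabla$ maps $E_M$ into itself with norm at most $2\sin(\pi M/n)$.
Also $|g_1|\le\sqrt{(2M+1)/n}\,\|g\|_2$ on $E_M$, by the Cauchy--Schwarz inequality.
So (2.2) follows from $\|Dg\|_1\le|g_1|+\sqrt n\|\nabla g\|_2$.

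The matrix $\nabla_0A-A\nabla$ vanishes outside its last column and the first row of each block.
Its rank is therefore at most $2r$.
By telescoping, $\nabla_0^pA-A\nabla^p$ has rank at most $2rp$.
Put $\sigma=M/\sqrt{kn}$, and require of $f\in E_M$ that
\begin{itemize}
\item[(a)] $\nabla_0^pAf=A\nabla^pf$;
\item[(b)] in each block, the discrete Fourier coefficients of $Af$ with $|\xi|<\sigma$ vanish.
\end{itemize}
These are at most $2rp+2\sigma k+r\le3rp+2\lambda M<2M+1$ homogeneous real linear conditions.
Hence some unit vector $f\in E_M$ satisfies them.

If $\sigma>1/2$, then $Af=0$.
Otherwise, as $M/n=\lambda\sigma$, we have
$$(2\sin\pi\sigma)^p\|Af\|_2\le\|\nabla_0^pAf\|_2=\|A\nabla^pf\|_2,\qquad\|\nabla^pf\|_2\le(2\sin\pi\lambda\sigma)^p.$$
It remains to check that $\sin(\pi\lambda\sigma)/\sin(\pi\sigma)\le\sqrt\lambda$.
For $\sigma\le1/4$ this holds because $\sin t/\sqrt t$ increases on $(0,\pi/4]$.
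For $1/4<\sigma\le1/2$ we have $\lambda=M/(n\sigma)<1/3$, and the ratio is at most $\pi\lambda/2\le\sqrt\lambda$.
\hfill$\blacksquare$

\begin{lemma}
Let $V$ be a matrix with $n$ columns, each of norm at most $w>0$, and let $\Lambda:\RR^n\to\RR^d$ be linear.
For every $\mu\in\RR^n$ and $t>0$ there is $\theta\in\RR^n$ with at most $t+2d+2$ nonzero entries such that
$$\Lambda\theta=\Lambda\mu,\qquad\|V(\theta-\mu)\|_2\le w\sqrt{2/t}\,\|\mu\|_1.$$
\end{lemma}

{\bf Remark 1.}
This lemma combines Maurey's approximation lemma \cite{pis} with the exact constraints of Carath\'eodory's theorem.
Statements of this kind are known in approximation theory and in randomized rounding \cite{mak,ban}.
We include a direct proof.

\vspace{3mm}

{\it Proof.}
After changing signs of coordinates, we may assume $\mu\ge0$ and $\mu\ne0$.
Put $\tau=\|\mu\|_1/t$ and $U=\{j:\mu_j\le\tau\}$.
Consider the compact polytope of vectors $\theta$ with
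$$0\le\theta_j\le\tau\ \ (j\in U),\quad\theta_j=\mu_j\ \ (j\notin U),\quad\sum_j\theta_j=\|\mu\|_1,\quad\Lambda\theta=\Lambda\mu.$$
It contains $\mu$.
Let $\theta$ minimize over it the function
$$F(\theta)=\|V(\theta-\mu)\|_2^2-2w^2\sum_{j\in U}\theta_j^2.$$
From $F(\theta)\le F(\mu)\le0$ we get $\|V(\theta-\mu)\|_2^2\le2w^2\tau\|\mu\|_1$, as required.

At most $t$ entries of $\theta$ are $\ge\tau$.
Let $S=\{j:0<\theta_j<\tau\}\subset U$.
The vectors $u$ supported on $S$ with $\Lambda u=0$ and $\sum u_j=0$ form a space of dimension at least $|S|-d-1$.
We can move from $\theta$ a short way in both directions along any such $u$, so minimality gives $\|Vu\|_2^2\ge2w^2\|u\|_2^2$.
Sum this over an orthonormal basis of the space.
Writing $V_S$ for the columns of $V$ indexed by $S$, we obtain
$$2w^2(|S|-d-1)\le\|V_S\|_F^2\le w^2|S|.$$
Thus $|S|\le2d+2$.
\hfill$\blacksquare$

\begin{theorem}
Let $A$ be a $k\times n$ $r$-Toeplitz matrix, where $12r\le m\le k<n$, and put
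$$J=\Big(1+\frac{\ln m}{\ln(n/k)}\Big)\Big(1+\frac1{\ln(n/k)}\Big).$$
Then
$$\kappa_m(A)\ge\frac c{rJ}\,m\sqrt{\frac nk}.\eqno(2.3)$$
If $A$ is normalized, then the noise gain $\Gamma$ of every decoder on $\PP_m$ satisfies
$$\Gamma\ge\frac1{\alpha_m(A)}\ge\frac c{rJ}\cdot\frac{\sqrt{nm^3}}k.\eqno(2.4)$$
\end{theorem}

{\bf Remark 2.}
We have $J\le(1+1/\epsilon)^2$ if $k\le n^{1-\epsilon}$, and $J\le(1+1/\epsilon)^2\ln m$ if $k\le(1-\epsilon)n$.
If $k<m\le n$, then $\alpha_m(A)=0$ by counting dimensions.

\vspace{3mm}

{\it Proof.}
Let $\nu\in\{1/2,1\}$, and suppose that
$$\|A\one_I\|_2\le|I|^\nu\quad\mbox{for all intervals }I\subset\{1,\ldots,n\}.\eqno(2.5)$$
We will show that
$$\alpha_m(A)\le CrJ\,\frac{(k/m)^\nu}{\sqrt{nm}}.\eqno(2.6)$$
A normalized matrix satisfies (2.5) with $\nu=1$, which gives (2.4).
Since $\one_I\in\PP_2$, for $A\ne0$ the matrix $A/\beta_m(A)$ satisfies (2.5) with $\nu=1/2$, which gives (2.3).

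By (2.5), $\alpha_m(A)\le1$.
So (2.6) is trivial if $rJ>n/300$, and we assume $rJ\le n/300$.
Take
$$p=\Big\lceil4+\frac{6\ln m}{\ln(n/k)}\Big\rceil,\qquad M=\Big\lceil\frac{2rp}{1-\sqrt{k/n}}\Big\rceil.$$
The inequality $1/(1-e^{-u})\le1+1/u$ gives $M\le25rJ\le n/12$.
Let $f$ be the vector of Lemma 2.1, and put $\mu=Df$.
The columns of $L$ are indicators of intervals, so $\|Ag\|_2\le n^\nu\|Dg\|_1$ for every $g$.
Also $(k/n)^{p/4}\le(k/n)m^{-3/2}$.
From (2.1) and (2.2) we obtain
$$\|\mu\|_1\le\frac{9M}{\sqrt n},\qquad\|Af\|_2\le\frac k{nm}\,n^\nu\,\frac{9M}{\sqrt{nm}}\le9M\,\frac{(k/m)^\nu}{\sqrt{nm}}.\eqno(2.7)$$

Next put $h=\lceil8k/m\rceil\le9k/m$.
Cut the blocks of rows into runs of at most $h$ consecutive rows, using at most $k/h+r\le m/8+r$ runs in all.
Let $\Pi$ be the projection of $\RR^k$ that averages over each run, and put $V=AL-\Pi AL$.
We claim that the columns of $V$ have norm at most $2h^\nu$.

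Let $y=A\one_{[j,n]}$ be a column of $AL$, and let $1\le s<h$.
Let $I$ and $I'$ consist of the first and the last $\min\{s,n-j+1\}$ points of $[j,n]$.
If the rows $i$ and $i-s$ lie in the same Toeplitz block, the common terms of $y_i$ and $y_{i-s}$ cancel, leaving
$$y_i-y_{i-s}=(A\one_I)_i-(A\one_{I'})_{i-s}.$$
By (2.5), the sum of $(y_i-y_{i-s})^2$ over all such $i$ is at most $4s^{2\nu}$.
On a run of length $\ell$, the sum of squared deviations from the mean equals $\ell^{-1}\sum_{i'<i}(y_i-y_{i'})^2$, and $\ell^{-1}\le(i-i')^{-1}$.
Hence
$$\|y-\Pi y\|_2^2\le\sum_{s=1}^{h-1}\frac{4s^{2\nu}}s\le4h^{2\nu},$$
which proves the claim.

Now let $\Lambda\theta$ list the averages of $AL\theta$ over the runs, together with $\langle L\theta,f\rangle$.
Apply Lemma 2.2 with $t=m/4$ and $d\le m/8+r+1$.
The resulting $\theta$ has at most $m/2+2r+4\le m$ nonzero entries, so $x=L\theta\in\PP_m$.
Since $\Lambda\theta=\Lambda\mu$, we have $\langle x,f\rangle=1$ and $\Pi A(x-f)=0$.
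Therefore $\|x\|_2\ge1$ and
$$\|Ax\|_2=\|Af+V(\theta-\mu)\|_2\le\|Af\|_2+2h^\nu\sqrt{8/m}\,\|\mu\|_1.$$
Together with (2.7) and $M\le25rJ$, this proves (2.6).
\hfill$\blacksquare$

\vspace{3mm}

We turn to the construction.
Our pulse will be antisymmetric, so we repeat it with an antisymmetric sequence of signs in order to get a symmetric matrix.
The next lemma is a small adaptation of \cite{kmr} to such signs.

\begin{lemma}
Let $2\le s\le K\le N$ and $K\ge Cs\ln^2s\ln^2N$.
Let $b_0,\ldots,b_{N-1}$ be independent and uniform on $\{\pm K^{-1/2}\}$, and put $b_{-1-l}=-b_l$.
Then, with probability at least $1-2e^{-cK/s}$, the matrix $B=(b_{u-v})_{0\le u<K,\,0\le v<N}$ has the RIP of order $s$ with constant $1/4$.
\end{lemma}

{\it Proof.}
For a set $\mathcal A=-\mathcal A$ of matrices, let $d_F$ and $d_2$ be its radii in the Frobenius and operator norms, and let $\gamma_2$ be its Talagrand functional in the operator norm.
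Theorem 1.4 of \cite{kmr} states that, for a vector $\zeta$ of independent uniform signs and $t>0$,
$$\sup_{X\in\mathcal A}\big|\|X\zeta\|_2^2-\mathbb E\|X\zeta\|_2^2\big|\le C\gamma_2(\gamma_2+d_F)+t\eqno(2.8)$$
except with probability at most $2\exp(-c\,d_2^{-2}\min\{t^2/(\gamma_2+d_F)^2,\,t\})$.

Let $X_z$ be $K^{-1/2}$ times the matrix of cyclic convolution with $z$ on $\mathbb Z_{2N}$, restricted to the rows $0,\ldots,K-1$.
It is shown in \cite[Section 4]{kmr} that the set of all $X_z$ with $z$ $s$-sparse and $\|z\|_2\le1$ has
$$d_F\le1,\qquad d_2\le\sqrt{s/K},\qquad\gamma_2\le C\sqrt{s/K}\,\ln s\ln N.$$
Define $R:\RR^N\to\RR^{\mathbb Z_{2N}}$ by $(R\zeta)_l=\zeta_l$ and $(R\zeta)_{-1-l}=-\zeta_l$ for $0\le l<N$.
Then $Bz=X_zR\zeta$, where $\zeta_l=\sqrt K\,b_l$ and $z\in\RR^N$ is padded with zeros.
As $\|R\|=\sqrt2$, the matrices $X_zR$ obey the same three bounds up to absolute factors.
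By (2.8) with $t=1/12$, with the stated probability, $\|Bz\|_2^2$ is within $1/6$ of its mean for all $s$-sparse unit vectors $z$.

Finally, $K\,\mathbb E\,b_lb_{l'}$ equals $1$ if $l=l'$, equals $-1$ if $l+l'=-1$, and equals $0$ otherwise.
Hence
$$\big|\mathbb E\|Bz\|_2^2-1\big|=\frac1K\Big|\sum_{u=0}^{K-1}\sum_{v+v'=2u+1}z_vz_{v'}\Big|\le\frac{\|z\|_1^2}K\le\frac sK\le\frac1{12}.$$
Adding the two deviations proves the lemma.
\hfill$\blacksquare$

\vspace{3mm}

For a finitely supported sequence $q$ on $\mathbb Z$, write $\hat q(\xi)=\sum_tq(t)e^{-2\pi\mathrm i\xi t}$.
Let $T_\ell(t)=\max\{\ell-|t|,0\}$.

\begin{lemma}
Let $h\ge1$ be a power of two, and put
$$q=\frac{T_h}{\sqrt h}+\sum_{\ell=1,2,4,\ldots,h}\frac{T_\ell}\ell,\qquad\psi(t)=q(t)-q(t-1),\qquad Q=\sum_tq(t).\eqno(2.9)$$
Then $\|\psi\|_2\le7$, $Q\ge h^{3/2}$, and $|1-\hat q(\xi)/Q|\le4|\hat\psi(\xi)|$ for all $\xi$.
\end{lemma}

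{\it Proof.}
The sequence $T_\ell$ has sum $\ell^2$, and its difference sequence has norm $\sqrt{2\ell}$.
This gives the first two claims.

Let $0<|\xi|\le1/2$.
We have $\hat T_\ell(\xi)=\sin^2(\pi\ell\xi)/\sin^2(\pi\xi)\ge0$, and this is at least $4\ell^2/\pi^2$ when $\ell|\xi|\le1/2$.
Using the largest power of two $\ell\le\min\{h,1/(2|\xi|)\}$, we get
$$|\hat\psi(\xi)|=2|\sin\pi\xi|\,\hat q(\xi)\ge4|\xi|\cdot\frac{4\ell}{\pi^2}\ge\frac4{\pi^2}\min\{4h|\xi|,1\}.$$
On the other hand, $q$ is nonnegative and supported on $|t|<h$, and $\hat q\ge0$.
So $0\le1-\hat q(\xi)/Q\le\min\{2\pi h|\xi|,1\}$.
The ratio of the two bounds is at most $\pi^3/8<4$.
At $\xi=0$ both sides vanish.
\hfill$\blacksquare$

\begin{theorem}
Let $m\ge2$, $G=\ln^2m\ln^2n$ and $C_1mG\le k\le n$.
From $O(nmG/k)$ independent random signs one can generate $k\times n$ symmetric Toeplitz matrices $A_1$ and $A_2$ for which the following hold with probability at least $1-n^{-\ln n}$.

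(i) $A_1$ is normalized, and it has a decoder whose noise gain on $\PP_m$ is at most
$$C\Big(1+G\,\frac{\sqrt{nm^3}}k\Big).\eqno(2.10)$$
The decoder uses $O(n\ln n\cdot\ln(2+\|y\|_2/\eta))$ arithmetic operations.

(ii) $\kappa_m(A_2)\le C\sqrt G\,m\sqrt{n/k}$.
\end{theorem}

{\it Proof.}
Let $K_0=\lceil C_0mG\rceil$ with $C_0$ large, and choose $C_1$ so that $k\ge3K_0$.
Let $h$ be the largest power of two with $(2h+1)K_0\le k$.
Then $h>k/(5K_0)$.
Put
$$H=2h+1,\qquad K=\lfloor k/H\rfloor,\qquad N=\lceil n/H\rceil+1.$$
We have $K_0\le K\le N\le n$ and $N=O(nmG/k)$.
Draw $b$ as in Lemma 2.4.
With probability at least $1-n^{-\ln n}$, the matrix $B$ has the RIP of order $3(m+1)$ with constant $1/4$.
We assume this from now on.

Let $q$ be any even sequence supported on $|t|<h$, and let $\psi(t)=q(t)-q(t-1)$.
Define
$$a(t)=\sum_{l=-N}^{N-1}b_l\,\psi(t-h-Hl),\qquad A_{ij}=a(i-j).\eqno(2.11)$$
Since $\psi(1-t)=-\psi(t)$ and $b_{-1-l}=-b_l$, we have $a(-t)=a(t)$.
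Thus $A$ is symmetric Toeplitz.
The $l$-th term of (2.11) is supported on $[Hl+1,Hl+2h]$.
So $a(t)^2$ is $H$-periodic for $|t|<n$, with sum $\|\psi\|_2^2/K$ over a period.
As $k<(K+1)H$, every column of $A$ has norm at most $\sqrt2\|\psi\|_2$.

Extend $x\in\PP_m$ by zero to $\mathbb Z$, and put $z=\psi*x$.
The sequences $x$, $q*x$ and $z$ are supported on the interval $W=[1-h,HN-h]$, which has $HN$ points.
Split $z$ into the vectors
$$z_\rho=\big(z(\rho-h+Hv)\big)_{0\le v<N},\qquad\rho=1,\ldots,H.$$
The sequence $z$ is also the convolution of $q$ with $x(t)-x(t-1)$, and the latter has at most $m+1$ nonzero entries.
Since $q$ is supported on fewer than $H$ consecutive points, each $z_\rho$ is $(m+1)$-sparse.
By (2.11), $(Ax)_i=\sum_lb_l\,z(i-h-Hl)$, and hence
$$\big((Ax)_{\rho+Hu}\big)_{0\le u<K}=Bz_\rho,\qquad\rho=1,\ldots,H.\eqno(2.12)$$

(i) Take $q$ from (2.9) and put $A_1=A/10$.
This matrix is normalized.
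It suffices to decode from $y=Ax+e$, since the rescaling changes the noise gain by a factor of $10$.

We use the following fact on iterative hard thresholding \cite[Theorem 6.18]{fr}.
If $B$ has the RIP of order $3s$ with constant $1/4$ and $g$ is $s$-sparse, then $t$ iterations on the data $Bg+e'$, started at zero, return an $s$-sparse vector within $2^{-t}\|g\|_2+5\|e'\|_2$ of $g$.
Apply it with $s=m+1$ to each of the $H$ systems (2.12), and assemble the outputs into a sequence $z^*$ on $W$.
The systems use disjoint sets of rows, so $\|z^*-z\|_2\le2^{-t}\|z\|_2+5\eta$.
Also $\|z\|_2\le2\|Ax\|_2\le2(\|y\|_2+\eta)$ by (2.12).
Take $t=\lceil\log_2(2+2\|y\|_2/\eta)\rceil$.
Since $z^*-z$ has at most $2(m+1)H\le9mh$ nonzero entries, we get
$$\|z^*-z\|_2\le6\eta,\qquad\|z^*-z\|_1\le18\sqrt{mh}\,\eta.\eqno(2.13)$$

Let $\Phi$ act on sequences on $W$ by multiplying their discrete Fourier transform of length $HN$ by $(1-\hat q/Q)/\hat\psi$, taken as $0$ where $\hat\psi=0$.
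By Lemma 2.5, $\|\Phi\|\le4$ and $\Phi z=x-(q*x)/Q$.
For a sequence $g$ on $W$, define
$$(\mathcal Rg)_j=\frac1Q\sum_{u\le j}g(u)+(\Phi g)(j),\qquad j=1,\ldots,n.$$
The partial sums of $z$ are the values of $q*x$, so $\mathcal Rz=x$.
The decoder returns $x^*=\mathcal Rz^*$.
By (2.13) and $Q\ge h^{3/2}$,
$$\|x^*-x\|_2\le\frac{\sqrt n}Q\|z^*-z\|_1+4\|z^*-z\|_2\le\Big(18\frac{\sqrt{nm}}h+24\Big)\eta.$$
As $h\ge ck/(mG)$, this is (2.10).
With the fast Fourier transform, one iteration on all $H$ systems costs $O(n\ln n)$ operations, and so does $\mathcal R$.

(ii) Let $A_2$ be the matrix (2.11) for $q=\one_{\{|t|<h\}}$.
Then $z(t)=x(t+h-1)-x(t-h)$, so $\|z\|_2\le2\|x\|_2$.
Each $x_j$ is a partial sum of $z$ along the residue class of $j-h+1$ modulo $2h-1$.
Each such class contains at most $m+1$ nonzero entries of $z$, and it serves at most $\lceil n/(2h-1)\rceil\le2n/h$ indices $j$.
By the Cauchy--Schwarz inequality,
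$$\|x\|_2^2\le2(m+1)\frac nh\|z\|_2^2.$$
The fewer than $H$ rows not covered by (2.12) correspond to different values of $\rho$.
Each contributes at most $(m+1)\|z_\rho\|_2^2/K\le\|z_\rho\|_2^2$ to $\|A_2x\|_2^2$.
Hence $\frac34\|z\|_2^2\le\|A_2x\|_2^2\le\frac94\|z\|_2^2$.
It follows that $\kappa_m(A_2)\le C\sqrt{nm/h}$, which gives (ii).
\hfill$\blacksquare$

\vspace{3mm}

The two theorems determine the number of measurements up to logarithmic factors.

\begin{coro}
Fix $\Gamma$ larger than a suitable absolute constant, and let $12\le m\le n$.
Let $k^*$ be the least $k$ for which some normalized $k\times n$ Toeplitz matrix has a decoder with noise gain $\Gamma$ on $\PP_m$.
Then
$$c\min\Big\{n,\frac{\sqrt{nm^3}}{\Gamma\ln m}\Big\}\le k^*\le\min\{n,\ C\sqrt{nm^3}\,\ln^2m\ln^2n\}.$$
If $m\le n^{1/3-\epsilon}$, then $k^*\ge c_\epsilon\sqrt{nm^3}/\Gamma$.
If $m/(n^{1/3}\ln^{2/3}n)\to\infty$, then $k^*/n\to1$.
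The same statements hold when only symmetric Toeplitz matrices are allowed.
\end{coro}

{\it Proof.}
The upper bound comes from Theorem 2.6(i) or from the identity matrix.
For the rest we may assume $k^*<n$, and we have $k^*\ge m$ by Remark 2.
So (2.4) with $r=1$ gives $Jk^*\ge c\sqrt{nm^3}/\Gamma$.
If $k^*\le n/2$, then $J\le9\ln m$, which gives the first lower bound.
If $m\le n^{1/3-\epsilon}$ and $k^*\le\sqrt{nm^3}$, then $k^*\le n^{1-\epsilon}$ and $J\le(1+1/\epsilon)^2$, which gives the second.
In the last case $J/\ln n\to\infty$, and Remark 2 forces $k^*/n\to1$.
\hfill$\blacksquare$

\begin{coro}
Theorem 2.3 holds for the submatrix formed by the rows in a set $\Theta$ of a Toeplitz or Hankel matrix, if $|\Theta|=k$ and $\Theta$ is a union of $r$ intervals.
In particular, it holds with $r=1$ for the left-shifted matrices of \cite{hfz}.
\end{coro}

{\it Proof.}
Reversing the order of the rows turns a Hankel matrix into a Toeplitz matrix.
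Each interval of rows is then a Toeplitz block.
\hfill$\blacksquare$

\section{Applications}

We return to the two settings considered in \cite{baj,hfz}: probing a linear time-invariant system, and sensing in a transform domain.

\subsection{System Identification}

Let a system have an impulse response $x\in\PP_m$.
Feed it a probe of duration $n+k-1$, and record the $k$ consecutive outputs in which the probe overlaps the whole response.
The data are $Ax+e$ with $A$ Toeplitz.
The matrix is normalized exactly when every $k$ consecutive probe samples have energy at most $1$.

For $12\le m\le n^{1/3-\epsilon}$, Corollary 2.7 shows that bounded noise gain requires an observation time $\Omega(\sqrt{nm^3})$, whatever the probe.
With $r\le m/12$ probes or observation windows, and the stacked matrix normalized, (2.4) and Remark 2 still require a total time $\Omega(\sqrt{nm^3}/r)$.
The single probe (2.11) achieves bounded noise gain with $k$ of order $G\sqrt{nm^3}$, whenever this is at most $n$.
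It has the mirror symmetry proposed in \cite{hfz}, and it uses only $O(\sqrt{n/m})$ independent signs, compared with $n$ independent entries there.

\subsection{Beyond Piecewise Constant Signals}

Let $n$ be a power of two, and let the columns of $\Psi$ be the orthonormal Haar basis of $\RR^n$.
A signal with $s$ nonzero Haar coefficients lies in $\PP_{3s}$.
A signal in $\PP_m$ has at most $m\log_2n+1$ nonzero Haar coefficients.
So, for $12\log_2n<s\le n/3$, Corollary 2.7 shows that bounded noise gain on $s$-sparse Haar signals takes $\min\{n,\sqrt{ns^3}\}$ rows of a normalized Toeplitz matrix, up to logarithmic factors.

The usual way to treat a transform domain is to prove the RIP for $A\Psi$.
For the Haar basis this fails already at constant order, even if only a small fixed fraction of the rows is removed.

\begin{coro}
Let $A$ be a $k\times n$ Toeplitz matrix with $k\le(1-\epsilon)n$, and suppose that $A\Psi$ is normalized.
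For every $2\le s\le n$ there is an $s$-sparse unit vector $\theta$ with
$$\|A\Psi\theta\|_2\le C_\epsilon\,\frac{\ln^2s}s.$$
Consequently, for $\delta\in(0,1)$ and $s_0(\epsilon,\delta)\le s\le n$, there is no Toeplitz matrix $A$ with at most $(1-\epsilon)n$ rows for which $A\Psi$ has the RIP of order $s$ with constant $\delta$.
\end{coro}

{\it Proof.}
If $s>k$, there is an $s$-sparse null vector.
Bounded $s$ is absorbed into $C_\epsilon$.
So we may assume that $m=\lfloor s/(20\ln s)\rfloor$ is large and at most $k$.

Let $I$ be an interval of length $\ell$.
Among the Haar vectors with support of length $2^j$, at most two have a nonzero inner product with $\one_I$.
Each such inner product has modulus at most
$$\min\{2^{j/2},\ \ell\,2^{-j/2}\}=\sqrt\ell\;2^{-|j-\log_2\ell|/2}.\eqno(3.1)$$
Thus $\|A\one_I\|_2\le\|\Psi^T\one_I\|_1\le C\sqrt\ell$, and $A/C$ satisfies (2.5) with $\nu=1/2$.
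By (2.6) and Remark 2, some unit vector $x\in\PP_m$ has $\|Ax\|_2\le C_\epsilon(\ln m)/m$.

Write $x=\sum_iw_i\one_{I_i}$ with at most $m$ disjoint intervals.
Then $\sum_i|w_i|\sqrt{|I_i|}\le\sqrt m$.
Put $u=\lceil3\log_2m\rceil$.
In the Haar expansion of each $\one_{I_i}$, keep only the scales with $|j-\log_2|I_i||\le u$.
This gives a coefficient vector $\theta'$ with at most $2(2u+1)m\le20m\ln m\le s$ nonzero entries.
By (3.1),
$$\|\theta'-\Psi^Tx\|_1\le C\sqrt m\,2^{-u/2}\le C/m.$$
Hence $\|\theta'\|_2\ge1/2$ and $\|A\Psi\theta'\|_2\le\|Ax\|_2+C/m$.
Take $\theta=\theta'/\|\theta'\|_2$.

For the last statement, the RIP would make $A\Psi/\sqrt2$ normalized.
The first part would then give $\sqrt{(1-\delta)/2}\le C_\epsilon(\ln^2s)/s$, which is false for large $s$.
\hfill$\blacksquare$

\section{Example}

For $h=2$, the pulse in (2.9) takes the values $\psi=(w,\,1+w,\,-1-w,\,-w)$, where $w=(1+\sqrt2)/2$.
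The first row of the matrix (2.11) is $(0,\ b_0\psi,\ 0,\ b_1\psi,\ 0,\ b_2\psi,\ \ldots)$.

The table compares the bounds for $m\approx n^{1/9}$, with logarithmic factors omitted.
Its entries come from the estimates above, not from simulations.
The row count $m^3\ln(n/m)$ of \cite{hfz} is then about $n^{1/3}$.

\begin{center}
\begin{tabular}{lcc}
\hline
Matrix & Rows & Noise gain on $\PP_m$\\
\hline
Gaussian & $n^{1/9}$ & $1$\\
Cascade $AD$ of \cite{baj,hfz} & $n^{1/3}$ or more & at least $n^{5/9}$\\
Best normalized Toeplitz & $n^{1/3}$ & $n^{1/3}$\\
Best normalized Toeplitz & $n^{2/3}$ & $1$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

For uniform recovery of signals with $m\ge12$ pieces under bounded noise, a normalized Toeplitz matrix needs $\min\{n,\sqrt{nm^3}\}$ consecutive rows, up to logarithmic factors, to keep the noise gain bounded.
Symmetric Toeplitz matrices reach this number, so symmetry costs at most logarithmic factors, while the Toeplitz structure itself can cost a power of $n$.
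We have not determined the exact logarithmic factors, nor whether the dependence on the number $r$ of blocks in Theorem 2.3 is sharp.

\end{document}
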